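# A short proof of the low-degree threshold for Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Russo [Rus21] studies the problem of distinguishing a known Gaussian Graphical Model (GGM) on $p$ variables from the same model with one random edge of strength $\kappa$ planted in it. The main theorem there says that, for a well-conditioned precision matrix with condition number $\gamma$, the low degree likelihood ratio (LDLR) stays bounded at every degree up to $c\log p/(\gamma^2\kappa^2)$ samples.

We give a short proof that uses no determinants and no expansion of the LDLR. After multiplication by the null precision matrix, a sample is the sum of irrelevant noise and a vector that is standard Gaussian outside the two planted coordinates. Once the noise is removed, disjoint edges have independent likelihood ratios, and the theorem follows. This argument also avoids an incorrect step in the original proof.

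The companion statement, that the LDLR diverges above the threshold, follows from one explicit polynomial and needs no assumption on the condition number.

**Contents.** 1 Introduction · 2 Techniques · 3 Related Work · 4 Proofs of results · 5 Beyond well-conditioned matrices · 6 Conclusion

## 1 Introduction

A testing problem has an *information-computation gap* if efficient tests need many more samples than unrestricted ones. The low-degree method [Hop18, KWB19] predicts such gaps by letting polynomials of logarithmic degree stand in for efficient tests. To show that it predicts no gap, one needs two bounds. Below some sample size, all test functions must be useless. A constant factor above it, a low-degree polynomial must already have a large advantage. This paper gives simple proofs of both bounds for the problem of [Rus21].

### 1.1 Model

A GGM with precision matrix $\Theta\succ0$ is the distribution $\mathcal N(0,\Theta^{-1})$ on $\mathbb R^p$. Its condition number is $\gamma=\lambda_{\max}(\Theta)/\lambda_{\min}(\Theta)$, and *well-conditioned* means $\gamma\in O(1)$. We never need $\Theta$ to be sparse. Matrix norms are spectral norms and logarithms are natural.

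### 1.2 Overview of techniques

When $\Theta=\mathrm{Id}_p$, the coordinates are independent under the null. The likelihood ratios of two planted edges are then independent unless the edges meet, which has probability at most $4/p$. For general $\Theta$ this independence fails, and that is the difficulty in the theorem.

We restore independence by changing the observations. The vector $\Theta x$ has covariance $\Theta$ under the null, and planting an edge alters only a $2\times2$ block of this covariance. Both hypotheses therefore contain the same Gaussian noise, of covariance $\Theta-\lambda_{\min}(\Theta)\mathrm{Id}_p$. Removing it can only help the tester, and it leaves a null with independent coordinates.

### 1.3 Problem and goals

**Problem 1.1** (GGM distinguishing problem)**.** Let $\mathcal S$ be a finitely supported prior on symmetric matrices $\Delta_u$ with $\Theta+\Delta_u\succ0$. Given $x_1,\dots,x_m$, decide between

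$$
\begin{aligned}
H_0&:\ x_1,\dots,x_m \text{ are i.i.d. from } D_\emptyset=\mathcal N(0,\Theta^{-1}),\\
H_1&:\ u\sim\mathcal S,\text{ and then } x_1,\dots,x_m \text{ are i.i.d. from } D_u=\mathcal N\big(0,(\Theta+\Delta_u)^{-1}\big).
\end{aligned}
$$

**Problem 1.2** (Planted edge)**.** This is the special case in which $u=\{i,j\}$ is a uniformly random pair of distinct indices, the only non-zero entries of $\Delta_u$ are at $(i,j)$ and $(j,i)$, and

$$|(\Delta_u)_{ij}|=\kappa\sqrt{\Theta_{ii}\Theta_{jj}}.$$

Thus $\kappa$ is the normalized edge strength, as in the proofs of Theorems 4.10 and 4.11 of [Rus21]. If $\Theta$ has unit diagonal, it is the size of the planted entry. Our goal is to find the sample size at which the LDLR stops being bounded.

### 1.4 Organization and summary of results

Section 2 defines the LDLR and proves two standard facts. Section 3 compares our argument with earlier ones. Section 4 proves the two results below, the first of which is the main theorem, Theorem 4.10 of [Rus21].

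**Theorem 1.3** (Theorem 4.2, *informal*)**.** *For the planted edge problem with $\Theta$ well-conditioned and $\kappa\in o(1)$, the LDLR is at most $2$ at every degree whenever $m\leqslant \log p/(3\gamma^2\kappa^2)$.*

The second contains Theorem 4.11 of [Rus21] and removes the factor $\gamma^2$ from its sample size.

**Theorem 1.4** (Theorem 4.3, *informal*)**.** *For the planted edge problem with any $\Theta$, the LDLR of degree $O(\log p)$ is at least $p$ whenever $m\geqslant C\log p/\kappa^2$, where $C$ is an absolute constant.*

Section 5 treats ill-conditioned matrices, including Theorem 5.1 of [Rus21], and Section 6 concludes.

## 2 Techniques

### 2.1 Low Degree Likelihood Ratio

The subscripts $0$ and $1$ on expectations and variances refer to $H_0$ and $H_1$. Put $\bar D_u=D_u/D_\emptyset$. The likelihood ratio of the $m$ samples is $L=\mathbb E_{u\sim\mathcal S}\bar D_u^{\otimes m}$.

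**Definition 2.1** (LDLR, following [BBH+20])**.** A function has *samplewise degree* $(d,k)$ if it is a linear combination of products $\prod_{t\in T}f_t(x_t)$, where $|T|\leqslant k$ and each $f_t$ is a polynomial of degree at most $d$. For $d=\infty$, any $f_t\in L^2(D_\emptyset)$ is allowed. Let $L^{\leqslant d,k}$ be the orthogonal projection of $L$, under $H_0$, onto the closed span of these functions. Then

$$
\mathrm{LDLR}(d,k):=\big\|L^{\leqslant d,k}-1\big\|=\sup_\psi\frac{\mathbb E_1\psi}{\sqrt{\mathbb E_0\psi^2}},\tag{2.1}
$$

where $\psi$ ranges over non-zero functions of samplewise degree $(d,k)$ with $\mathbb E_0\psi=0$. If $L$ is not square-integrable, the supremum serves as the definition.

The two expressions agree because $\mathbb E_1\psi=\mathbb E_0[(L-1)\psi]$ for such $\psi$. The LDLR is non-decreasing in $d$ and $k$, and by Cauchy–Schwarz,

$$\mathrm{LDLR}(d,k)^2\leqslant\operatorname{Var}_0L.\tag{2.2}$$

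### 2.2 Two standard facts

**Fact 2.2** (Data processing)**.** *Let $Z$ have likelihood ratio $\ell$. Let $W$ be independent of $Z$, with the same law under both hypotheses. If $X$ is a fixed function of $(Z,W)$, then its likelihood ratio $L$ satisfies $\operatorname{Var}_0L\leqslant\operatorname{Var}_0\ell$.*

*Proof.* For bounded $g$ we have $\mathbb E_1g(X)=\mathbb E_0[\ell(Z)g(X)]$. Hence $L(X)=\mathbb E_0[\ell(Z)\mid X]$, and conditional expectation does not increase variance. □

**Fact 2.3.** *For $|s|<1$, the likelihood ratio of $\mathcal N(0,1+s)$ to $\mathcal N(0,1)$ has second moment $(1-s^2)^{-1/2}$ under $\mathcal N(0,1)$.*

*Proof.* The second moment is

$$\frac1{(1+s)\sqrt{2\pi}}\int_{\mathbb R}\exp\Big(-\frac{1-s}{1+s}\cdot\frac{z^2}2\Big)\,dz=\frac1{1+s}\sqrt{\frac{1+s}{1-s}}.\qquad\square$$

## 3 Related Work

### 3.1 GGM: Lower bounds for particular null matrices

Wang, Wainwright and Ramchandran [WWR10] show that support recovery needs $\Omega(\log p/\kappa^2)$ samples. Gangrade, Nazer and Saligrama [GNS17, Section 4.3] prove the corresponding testing bound for a planted edge with $\Theta=\mathrm{Id}_p$, by evaluating a determinant for each way in which two edges can meet. Brennan et al. [BBH+20] also take the identity as null and plant a larger subgraph. Neykov, Lu and Liu [NLL16] allow nulls built from bounded-degree graphs. They expand log-determinants into closed walks and plant edges that are far apart in the graph.

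### 3.2 GGM: Arbitrary well-conditioned null matrices

The only earlier argument we know for an arbitrary well-conditioned null is that of [Rus21]. It has four stages:

1. A determinant formula for $\langle\bar D_u,\bar D_v\rangle$ (Lemma 4.2 there).
2. A case analysis of $\Delta_u\Delta_v$ (Corollary 4.7).
3. Estimates for the resulting determinants (Remark 4.8 and the proof of Theorem 4.10).
4. An expansion of the LDLR in moments of these inner products, taken from [BBH+20] (Fact 4.4).

Our proof uses none of them.

The first stage is also incorrect in general, because it treats $\Theta$ as commuting with the perturbations. It leads to the claim that $\langle\bar D_u,\bar D_v\rangle=1$ for disjoint edges. To see that this fails, fix $\Theta$ with unit diagonal and put $\Sigma=\Theta^{-1}$. With planted entry $\kappa$, the ratio $\bar D_{\{i,j\}}(x)$ is proportional to $e^{-\kappa x(i)x(j)}$. As $\kappa\to0$, Wick's formula gives

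$$\langle\bar D_{\{1,2\}},\bar D_{\{3,4\}}\rangle-1=\kappa^2(\Sigma_{13}\Sigma_{24}+\Sigma_{14}\Sigma_{23})+O(\kappa^3),$$

which need not vanish. Completing that proof would require a further estimate for the disjoint pairs.

### 3.3 Sparse signals in correlated noise

Our tools come from the literature on sparse mean detection. Hall and Jin [HJ10, Section 3.1] obtain lower bounds under correlated noise by adding or removing Gaussian noise. The map $x\mapsto\Theta x$ is the *innovated transformation* of that line of work [HJ10, JK14], and Fan and Lv [FL16] use it to estimate GGMs. Bounding a second moment through the overlap of two random supports is classical; see [ABDL10].

What we add is the observation that these tools settle the present problem, because the innovated transformation turns a local change of precision into an exactly local change of covariance.

In the divergence proof, the idea of taking an even degree and keeping only the contribution of identical alternatives is from [Rus21]. We implement it with an explicit test function.

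## 4 Proofs of results

### 4.1 Reformulation in terms of covariances

**Lemma 4.1.** *If $x\sim D_u$, then $\Theta x\sim\mathcal N(0,\Theta+E_u)$, where*

$$E_u=-\Delta_u+\Delta_u(\Theta+\Delta_u)^{-1}\Delta_u.$$

*In the planted edge problem, $E_u$ vanishes outside the $2\times2$ block $u\times u$.*

*Proof.* With $M=\Theta+\Delta_u$, the covariance of $\Theta x$ is

$$(M-\Delta_u)M^{-1}(M-\Delta_u)=M-2\Delta_u+\Delta_uM^{-1}\Delta_u=\Theta+E_u.$$

Both terms of $E_u$ begin and end with $\Delta_u$, so every zero row or column of $\Delta_u$ is also a zero row or column of $E_u$. □

### 4.2 Low degree bounds for well-conditioned matrices

**Theorem 4.2.** *In the planted edge problem, suppose that $\varepsilon:=\gamma\kappa<1/2$. Then for all $m$, all $k$ and all $d\leqslant\infty$,*

$$\mathrm{LDLR}(d,k)^2\leqslant\operatorname{Var}_0L\leqslant\frac4p\Big(1+\frac{\varepsilon^2}{1-2\varepsilon}\Big)^m.$$

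*In particular, if $\gamma\kappa\leqslant1/3$ and $m\leqslant\dfrac{\log p}{3\gamma^2\kappa^2}$, then $\mathrm{LDLR}(\infty,k)\leqslant2$ for every $k$.*

Theorem 4.10 of [Rus21] concerns $\gamma\in O(1)$ and $\kappa\in o(1)$, so there the condition $\gamma\kappa\leqslant1/3$ holds automatically for large $p$.

*Proof.* Multiplying all samples by a constant changes none of $\gamma$, $\kappa$ and $\operatorname{Var}_0L$, so assume $\lambda_{\min}(\Theta)=1$. Then $\|\Delta_u\|\leqslant\kappa\lambda_{\max}(\Theta)=\varepsilon$ and $\Theta+\Delta_u\succeq(1-\varepsilon)\mathrm{Id}_p$. Hence

$$\|E_u\|\leqslant\varepsilon+\frac{\varepsilon^2}{1-\varepsilon}=\frac{\varepsilon}{1-\varepsilon}=:\tau<1.$$

*Removing the noise.* Consider the auxiliary problem in which $z_1,\dots,z_m$ are i.i.d. from $\mathcal N(0,\mathrm{Id}_p)$ under the null, and i.i.d. from $\mathcal N(0,\mathrm{Id}_p+E_u)$ under alternative $u$. Let $\ell_u$ be the $m$-sample likelihood ratio of alternative $u$.

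Draw $w_1,\dots,w_m\sim\mathcal N(0,\Theta-\mathrm{Id}_p)$ independently of each other and of everything else. The vectors

$$x_t=\Theta^{-1}(z_t+w_t)$$

are i.i.d. from $D_\emptyset$ under the null and, by Lemma 4.1, i.i.d. from $D_u$ under alternative $u$. So Fact 2.2 gives, for independent $u,v\sim\mathcal S$,

$$\operatorname{Var}_0L\leqslant\operatorname{Var}_0\big(\mathbb E_u\ell_u\big)=\mathbb E_{u,v}\operatorname{Cov}_0(\ell_u,\ell_v).\tag{4.1}$$

*Using independence.* Since $E_u$ vanishes outside $u\times u$, the ratio $\ell_u$ depends only on the coordinates in $u$ of each $z_t$. All coordinates are independent under the null, so the covariance in (4.1) is zero unless $u$ meets $v$. Each endpoint of $u$ lies in $v$ with probability $2/p$. By Cauchy–Schwarz,

$$\operatorname{Var}_0L\leqslant\frac4p\max_u\mathbb E_0\ell_u^2.$$

In an orthonormal eigenbasis of $E_u$, the ratio $\ell_u$ is a product of $2m$ independent one-dimensional ratios as in Fact 2.3, each with $|s|\leqslant\tau$. Therefore

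$$\mathbb E_0\ell_u^2\leqslant(1-\tau^2)^{-m}=\Big(1+\frac{\varepsilon^2}{1-2\varepsilon}\Big)^m.$$

Together with (2.2), this proves the first claim. If $\varepsilon\leqslant1/3$, the last expression is at most $e^{3m\varepsilon^2}$, which is at most $p$ for the stated $m$. □

### 4.3 Divergence of the LDLR

**Theorem 4.3.** *In Problem 1.1, let $\Theta\succ0$ be arbitrary and let $0<\kappa\leqslant1$. Suppose that $\mathcal S$ gives probability at least $q$ to a matrix $\Delta$ with $|\Delta_{ij}|\geqslant\kappa\sqrt{\Theta_{ii}\Theta_{jj}}$ for some $i,j$. Then for every even $k$ with $2\leqslant k\leqslant m$,*

$$\mathrm{LDLR}(\infty,k)\geqslant\mathrm{LDLR}(2,k)\geqslant q\Big(\frac{m\kappa^2}{8k}\Big)^{k/2}.$$

*In particular, if $q\geqslant p^{-b}$, $k=2\lceil(b+1)\log p\rceil$ and $m\geqslant8ek/\kappa^2$, then $\mathrm{LDLR}(2,k)\geqslant p$.*

For the planted edge problem we may take $b=2$. Since $\gamma\geqslant1$, this gives Theorem 4.11 of [Rus21], which asserts divergence for $m\geqslant c\gamma^2\log p/\kappa^2$.

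*Proof.* Let $A=\Theta^{-1/2}\Delta\Theta^{-1/2}$. Then

$$|\Delta_{ij}|=\big|(\Theta^{1/2}e_i)^\top A\,(\Theta^{1/2}e_j)\big|\leqslant\|A\|\sqrt{\Theta_{ii}\Theta_{jj}},$$

so $A$ has a unit eigenvector $\xi$ whose eigenvalue $a$ satisfies $|a|\geqslant\kappa$. Define

$$f(x)=(\xi^\top\Theta^{1/2}x)^2-1,\qquad\psi=\sum_{T\subseteq[m],\ |T|=k}\ \prod_{t\in T}f(x_t).$$

The function $\psi$ has samplewise degree $(2,k)$.

Under the null, $\Theta^{1/2}x$ is standard Gaussian, so $f$ has mean $0$ and variance $2$. The summands of $\psi$ are therefore centred and orthogonal, and $\mathbb E_0\psi^2=\binom mk2^k$.

Under the alternative $\Delta$, the vector $\Theta^{1/2}x$ has covariance $(\mathrm{Id}_p+A)^{-1}$. So $f$ has mean $-a/(1+a)$, whose absolute value is at least $\kappa/(1+\kappa)\geqslant\kappa/2$. As $k$ is even, the other alternatives contribute non-negative terms, and

$$\mathbb E_1\psi=\binom mk\,\mathbb E_{u\sim\mathcal S}\big(\mathbb E_{D_u}f\big)^k\geqslant\binom mk\,q\,\Big(\frac\kappa2\Big)^k.$$

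Substituting into (2.1) and using $\binom mk\geqslant(m/k)^k$ proves the bound. For the stated parameters it is at least $p^{-b}e^{k/2}\geqslant p$. □

## 5 Beyond well-conditioned matrices

### 5.1 Growing condition number

The constants in Theorem 4.2 are absolute, so $\gamma$ may grow with $p$ as long as $\gamma\kappa\leqslant1/3$. In this range, the theorem also proves the extension to ill-conditioned matrices suggested in [Rus21, Section 5.1].

That extension is false without some restriction on $\gamma\kappa$. For $\kappa<1/2$, take positive planted entries and

$$\Theta=\begin{pmatrix}1&1-2\kappa\\1-2\kappa&1\end{pmatrix}\oplus\mathrm{Id}_{p-2}.$$

Here $\gamma\kappa=1-\kappa$, and $\Theta+\Delta_u\succeq\kappa\,\mathrm{Id}_p$ for all $u$. For $u=\{1,2\}$ the matrix $\Theta+2\Delta_u$ is singular, so

$$\mathbb E_0\bar D_u^2\ \propto\ \int_{\mathbb R^p}e^{-x^\top(\Theta+2\Delta_u)x/2}\,dx=\infty.$$

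With one sample we have $L\geqslant\bar D_u/\binom p2$, and so $\mathrm{LDLR}(\infty,1)=\infty$.

### 5.2 Diagonally dominant precision matrices

Theorem 5.1 of [Rus21] asserts divergence at $m\geqslant c\log p/\kappa^2$ in the following setting. The matrix $\Theta$ is diagonally dominant with unit diagonal, and the prior is supported on polynomially many perturbations, each of norm at most $2$ and with non-zero entries of size at least $\kappa$. The support size is written there as $p^{\Omega(1)}$. We read this as polynomial, which is what the collision estimate in that proof requires.

Such a prior has an atom of mass $p^{-O(1)}$, so the result is a special case of Theorem 4.3. Neither diagonal dominance nor the norm bound is needed.

## 6 Conclusion

After a linear change of variables, the planted edge problem with a well-conditioned null is a noisy copy of a problem with the identity as null. Lemma 4.1 exhibits this, and the main theorem then reduces to the fact that two random edges rarely meet. Together with the polynomial of Theorem 4.3, this places both the statistical lower bound and the divergence of the LDLR at order $\log p/\kappa^2$ samples. The conclusion of [Rus21] therefore stands: the low-degree method predicts no information-computation gap for this problem.
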